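\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\La}{L_{\mathrm{alg}}}

\title{Regret Bounds for XF-Hedge via Total Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms that alternate multiplicative updates with projections are usually analyzed through the relative entropy between a comparator and the current weights. This is how Rahmanian, Helmbold, and Vishwanathan bound the regret of XF-Hedge, their algorithm for learning combinatorial objects from an extended formulation. We prove their bound, with the same algorithm, hypotheses, and constants, by estimating the sum of the final weights from above and from below. The projections contribute the same unknown number to both estimates, and it cancels. The proof is self-contained. It uses no Bregman divergence identities and needs no separate analysis of the initial point.
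\end{abstract}

\section{Introduction}

This paper gives a short proof of a general regret bound for learning combinatorial objects, such as the order of the jobs in a schedule or the code lengths of a Huffman tree. The objects form a finite class $\Hc\subset\R_+^n$, and learning is modeled by the following game.

\begin{center}
\fbox{\parbox{0.88\textwidth}{
\textbf{Prediction Game.} In trials $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item The \textbf{learner} draws an object $\hat h^{t-1}\in\Hc$.
\item The \textbf{adversary} announces $\ell^t\in[0,1]^n$.
\item The \textbf{learner} pays $\hat h^{t-1}\cdot\ell^t$.
\end{enumerate}}}
\end{center}

Write $L_h=\sum_t h\cdot\ell^t$ for the loss of a fixed object, and $L^*=\min_{h\in\Hc}L_h$. The \emph{regret} is the learner's expected total loss minus $L^*$.

Hedge \cite{fs,lw} plays this game with one weight per object, which is usually too many. Component Hedge \cite{kwk} keeps one weight per coordinate, at the price of projecting onto the convex hull of $\Hc$. Rahmanian, Helmbold, and Vishwanathan \cite{rhv} handle hulls with exponentially many facets by moving the weights to an extended formulation. Their main theorem concerns a formulation with $N$ variables in which every object has a representative with entries at most $U$. It states that their algorithm, XF-Hedge, has regret at most
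\[
\sqrt{2L^*NU}+NU
\]
when its learning rate is tuned.

Their proof follows the relative entropy from the best object to the weights. It computes the change of this quantity under an update and invokes the Generalized Pythagorean Theorem \cite{hw01} for the projections. A further lemma invokes that theorem again to estimate the initial relative entropy. For plain Hedge there is an easier argument, which bounds the final total weight from both sides. We show that this argument survives the projections.

\paragraph{Contributions:}
\begin{enumerate}
\item \underline{A total weight proof.} We attach to each projection one number, its \emph{charge}. The sum of the charges occurs in both the upper and the lower bound on the final weight, so we never have to estimate it. As for Hedge, the best object enters in a single line, after the last trial.
\item \underline{No initialization lemma.} The projection that produces the first weight vector is charged like all the others. The term $NU$ is just the weight with which the algorithm starts.
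\end{enumerate}
The algorithm and the theorem are due to \cite{rhv}. Our contribution is the simplified analysis.

\paragraph{Paper Outline:}
Section~\ref{sec:back} reviews the ideas we build on. Section~\ref{sec:method} presents the algorithm and the bound, and Section~\ref{sec:ex} illustrates them on permutations. Section~\ref{sec:concl} compares our argument with earlier ones. Appendix~\ref{app:not} lists the notation, and Appendices~\ref{app:proj}--\ref{app:thm} give the complete proofs.

\section{Background}\label{sec:back}

See \cite{cbl,orabona} for general accounts of online learning.

\paragraph{Total Weight Arguments:}
The analyses of Weighted Majority \cite{lw} and Hedge \cite{fs} bound the final total weight from above by means of the learner's loss, and from below by means of the best expert's loss. We use this plan, together with their estimate for an update and the learning rate of \cite[Lemma~4]{fs}. The idea of balancing weight added against weight removed comes from Littlestone's analysis of Winnow \cite{winnow}.

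\paragraph{Component Hedge:}
Relative entropy projections were used for subsets and subspaces in \cite{wk}, for permutations in \cite{hw09}, and for general structured classes in \cite{kwk}. The projection in \cite{hw09} rescales the rows and columns of a matrix by factors that have no closed form but affect all permutations alike. Our charge expresses the same property for arbitrary equality constraints. These algorithms can also be analyzed as instances of mirror descent \cite{abl}. A further approach uses the value of a dual optimization problem as a potential \cite{kw,ss}.

\paragraph{Extended Formulations:}
An extended formulation \cite{kaibel} describes the convex hull $\V$ of $\Hc$ with $m$ auxiliary variables and $r$ inequalities:
\[
\V=\{v\in\R_+^n \mid Cv+Dx\le f \text{ for some } x\in\R_+^m\}.
\]
Both $m$ and $r$ can be polynomial in $n$ even when $\V$ has exponentially many facets.

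\section{The Method}\label{sec:method}

Following \cite{rhv}, add slack variables, put $N=n+m+r$, and let
\[
\W=\{w=(v,x,s)\in\R_+^N \mid Cv+Dx+s=f\}.
\]
Each $h\in\Hc$ has a representative $w(h)\in\W$ whose $v$-part is $h$. We assume throughout that $\|w(h)\|_\infty\le U$ for all $h\in\Hc$, where $U>0$. (If $U=0$, all losses vanish.) The \emph{total weight} of a vector is $|w|=\sum_i w_i$. Products, quotients, exponentials, and logarithms of vectors are taken coordinatewise, and a dot denotes the inner product.

\subsection{XF-Hedge Algorithm}

The \emph{projection} of a vector $p$ is the point $w\in\W$ that minimizes
\begin{equation}\label{eq:obj}
\sum_i \Bigl(w_i\ln\frac{w_i}{p_i}-w_i+p_i\Bigr),
\end{equation}
where $w_i\ln(w_i/p_i)=0$ if $w_i=0$. For positive $p$ this function is continuous, strictly convex, and coercive, so it has a unique minimizer on $\W$.

XF-Hedge has a learning rate $\eta>0$. It starts by projecting $p^0=(U,\dots,U)$ to obtain $w^0$. Trial $t$ then has three steps.

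\paragraph{Prediction:} Draw $\hat h^{t-1}\in\Hc$ with mean $v^{t-1}$, the $v$-part of $w^{t-1}$.

\paragraph{Update:} Set $p^t=w^{t-1}e^{-\eta\ell^t}$, where $\ell^t$ is padded with zeros to length $N$.

\paragraph{Projection:} Let $w^t$ be the projection of $p^t$.

\medskip
On any loss sequence, the learner's expected loss is therefore
\[
\La=\sum_{t=1}^T w^{t-1}\cdot\ell^t .
\]
A coordinate that is zero throughout $\W$ adds a constant to \eqref{eq:obj} and nothing to the loss. We ignore such coordinates in the analysis. Then $|p^0|\le NU$, and by convexity $\W$ contains a point whose coordinates are all positive.

\subsection{Regret Bounds}

Updates remove weight, while projections may put weight back. The first lemma limits how much. Its first assertion is the Lagrange condition for \eqref{eq:obj}, and its second follows from $e^y\ge1+y$ (see Appendix~\ref{app:proj}).

\begin{lemma}\label{lem:proj}
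The projection of a positive vector $p$ has the form $w=pe^z$, where $u\cdot z$ takes the same value $c$ at every $u\in\W$. Moreover, $|w|\le|p|+c$.
\end{lemma}

We call $c$ the \emph{charge} of the projection. It may have either sign. By induction, all $p^t$ and $w^t$ are positive, so the lemma applies to every projection. Write $w^t=p^te^{z^t}$, let $c_t$ be the corresponding charge, and put $\Gamma=c_0+\dots+c_T$.

There are now two ways to estimate the final weight. Summing the changes of the total gives an upper bound, and multiplying out the factors applied to each coordinate gives a lower bound (see Appendix~\ref{app:weight}).

\begin{lemma}\label{lem:weight}
For every $h\in\Hc$,
\[
|w(h)|-\eta L_h+\Gamma\;\le\;|w^T|\;\le\;NU-(1-e^{-\eta})\La+\Gamma .
\]
\end{lemma}

Cancelling $\Gamma$ and choosing $\eta$ gives the main theorem of \cite{rhv} (see Appendix~\ref{app:thm}).

\begin{theorem}\label{thm:main}
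Suppose that $\ell^t\in[0,1]^n$ for all $t$ and that $\|w(h)\|_\infty\le U$ for all $h\in\Hc$. With a tuned learning rate, XF-Hedge satisfies
\[
\E\Bigl[\sum_{t=1}^T\hat h^{t-1}\cdot\ell^t\Bigr]-L^*
\;\le\;\sqrt{2L^*(n+m+r)U}+(n+m+r)U .
\]
\end{theorem}

As in \cite{rhv}, the tuning depends on $L^*$. If only an upper bound $K\ge L^*$ is known, the proof gives the same result with $K$ under the square root.

\section{An Example Using Reflection Relations}\label{sec:ex}

We recall the application to permutations from \cite{rhv}. Nothing in this section is needed for Theorem~\ref{thm:main}.

Take a sorting network on $n$ wires, and list its comparators from last to first as $(i_k,j_k)$, where $i_k<j_k$ and $1\le k\le m$. With $e_i$ denoting the $i$th unit vector, define
\[
q^0=(1,\dots,n),\qquad q^k=q^{k-1}+x_k(e_{i_k}-e_{j_k}).
\]
Let $\W$ consist of the nonnegative vectors $(v,x,s)$ such that
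\[
v=q^m,\qquad x_k+s_k=q^{k-1}_{j_k}-q^{k-1}_{i_k}\quad(1\le k\le m).
\]
Kaibel and Pashkovich \cite{kp} proved that the $v$-parts of these vectors form exactly the convex hull of the permutations of $(1,\dots,n)$.

Our proofs use only that $\W$ is cut out of the orthant by linear equations. The constraint $v=q^m$ thus needs no slack variables, and $N=n+2m$. Each $q^k$ is a convex combination of $q^{k-1}$ and the vector obtained by exchanging two of its entries. All its entries therefore lie in $[1,n]$, and we may take $U=n$. Sorting networks with $m=O(n\log n)$ exist \cite{aks}, which gives the following.

\begin{corollary}[\cite{rhv}]
On permutations of $n$ items, tuned XF-Hedge has regret $O\bigl(n\sqrt{L^*\log n}+n^2\log n\bigr)$.
\end{corollary}

The application to Huffman trees in \cite{rhv} is obtained from Theorem~\ref{thm:main} in the same way, with a different formulation.

\section{Conclusion and Future Work}\label{sec:concl}

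Table~\ref{tab:cmp} sets our proof beside the original one, which follows \cite{kwk}, and beside the mirror descent analysis of \cite{abl}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
 & Original proof \cite{rhv} & Mirror descent \cite{abl} & This paper\\
\hline
Quantity followed & divergence from & divergence from & total weight\\
 & the comparator & the comparator & \\
\hline
Update & divergence identity, & three-point identity, & scalar bound\\
 & scalar bound & conjugacy, scalar bound & \\
\hline
Projection & Pythagorean theorem & Pythagorean theorem & zero derivative,\\
 & (cited) & (cited) & $e^y\ge1+y$\\
\hline
Initial point & Pythagorean theorem, & optimality condition, & no separate step\\
 & entropy estimate & entropy estimate & \\
\hline
\end{tabular}
\caption{What each analysis uses before the learning rate is tuned.}
\label{tab:cmp}
\end{table}

The arguments are related. If $\Delta(w\|p)$ denotes \eqref{eq:obj}, then the inequality of Lemma~\ref{lem:proj} is equivalent to $\Delta(u\|w)\le\Delta(u\|p)$ for $u\in\W$. This is the consequence of the Pythagorean theorem that \cite{rhv} imports, and here it is proved directly. Also, $|p^0|+\Gamma-|w^T|$ is a Lagrangian dual value, of the kind used in \cite{kw,ss}. The simplification comes from treating the weight and the charge separately. The charge does not depend on the comparator, so no divergence from the comparator has to be set up, updated, or estimated, and no dual problem has to be derived. We leave one direction open.

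\paragraph{Approximate Projections}
Like the theorem of \cite{rhv}, Theorem~\ref{thm:main} assumes exact projections. An appendix of that paper bounds the effect of inexact ones for permutations and Huffman trees. Can the accounting of weight give a short treatment of this effect for general formulations?

\appendix

\section{Table of Notations}\label{app:not}

\begin{center}
\begin{tabular}{|c|l|}
\hline
Symbol & Description\\
\hline
$\Hc$, $\V$ & The class of objects and its convex hull\\
$\W$, $N$ & The set of feasible weight vectors and the number of variables\\
$w(h)$, $U$ & The representative of $h$ in $\W$ and a bound on its entries\\
$|w|$ & The total weight $\sum_i w_i$\\
$p^t$, $w^t$ & The weights before and after projection $t$, for $0\le t\le T$\\
$z^t$, $c_t$ & The vector $\ln(w^t/p^t)$ and the charge of projection $t$\\
$\Gamma$ & The sum of all charges\\
$\La$, $L_h$, $L^*$ & The total loss of the learner (in expectation), of $h$, and of the best object\\
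\hline
\end{tabular}
\end{center}

\section{Proof of Lemma~\ref{lem:proj}}\label{app:proj}

\begin{proof}
The minimizer $w$ is positive. Otherwise a small step toward a positive point of $\W$ would decrease \eqref{eq:obj}, because the terms with $w_i=0$ have slope $-\infty$ and the others have finite slope. Put $z=\ln(w/p)$ and $c=w\cdot z$.

For $u\in\W$, the point $w+\theta(u-w)$ lies in $\W$ for all small $\theta$ of either sign. The derivative of \eqref{eq:obj} along this line at $\theta=0$ is $(u-w)\cdot z$, and it must vanish. Hence $u\cdot z=c$. Finally,
\[
|p|=\sum_i w_ie^{-z_i}\ge\sum_i w_i(1-z_i)=|w|-c. \qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:weight}}\label{app:weight}

\begin{proof}
The starting weight $|p^0|$ is at most $NU$. By Lemma~\ref{lem:proj}, the projections together add at most $\Gamma$. Since $1-e^{-\eta x}\ge(1-e^{-\eta})x$ on $[0,1]$ by concavity, update $t$ removes
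\[
|w^{t-1}|-|p^t|=\sum_i w_i^{t-1}\bigl(1-e^{-\eta\ell_i^t}\bigr)\ge(1-e^{-\eta})\,w^{t-1}\cdot\ell^t .
\]
Summing these changes gives the upper bound.

For the lower bound, note that $w^T=Ue^y$, where $y=\sum_{t=0}^Tz^t-\eta\sum_{t=1}^T\ell^t$. The point $u=w(h)$ satisfies $0\le u_i\le U$ and $u\cdot z^t=c_t$, so
\[
|w^T|=\sum_i Ue^{y_i}\ge\sum_i u_ie^{y_i}\ge\sum_i u_i(1+y_i)=|u|+\Gamma-\eta L_h. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
Apply Lemma~\ref{lem:weight} to a best object $h$ and cancel $\Gamma$:
\begin{equation}\label{eq:untuned}
(1-e^{-\eta})\La\le\eta L^*+NU-|w(h)| .
\end{equation}
Given $K\ge L^*$ with $K>0$, set $a=\sqrt{2NU/K}$ and $\eta=\ln(1+a)$, as in \cite{fs}. Then $1/(1-e^{-\eta})=1+1/a$ and $\eta\le\sinh\eta=(1-e^{-\eta})(1+a/2)$. Dropping the last term of \eqref{eq:untuned}, we obtain
\[
\La\le\Bigl(1+\frac a2\Bigr)L^*+\Bigl(1+\frac1a\Bigr)NU\le L^*+\sqrt{2KNU}+NU .
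\]
When $L^*>0$, the choice $K=L^*$ proves the theorem.

When $L^*=0$, a finite learning rate still suffices. Let $\mu=\min_{h\in\Hc}|w(h)|$. If $\mu>0$, take any $\eta>0$ with $e^{-\eta}NU\le\mu$; then \eqref{eq:untuned} gives $\La\le NU$. If $\mu=0$, then $0\in\W$ and so $f=0$. In that case $\V$ is a bounded cone, so $\V=\{0\}$ and $\La=0$.
\end{proof}

\end{document}
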